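# A Sharp Threshold for Maximin Treatment Effects on Nonlinear Outcomes of Gaussian Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DRIFT method of Lu, Fei, Wang and Liu (2026) finds one individualized treatment effect that predicts the effect on every outcome near a clinical anchor. Its guarantee covers outcomes that are linear in $K$ latent factors. We determine how far it extends to all square-integrable functions of the factors. We work at the population level, with full-rank linear treatment responses, Gaussian moderators and Gaussian latent noise.

For a continuous anchor and a common noise covariance in the two arms, the answer is governed by a geometric constant $\Theta$. If $\Theta<\sqrt2$, covering nonlinear outcomes costs only a constant factor in maximin reward. If $\Theta>\sqrt2$, the factor is unbounded as the uncertainty set grows, for almost every allocation probability, moderator mean and anchor. When $\sqrt2<\Theta<\infty$ the loss is polynomial, and we find its exact exponent in the small-noise limit. Generically, a bounded loss needs $K+1$ moderators. That number suffices for small effects, and $2K$ suffice for all effects. For a binary anchor whose logit has different variances in the two arms, the loss is superpolynomial with any number of moderators.

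## 1 Introduction

### 1.1 Background

A trial measures only some of the outcomes that matter to patients. Lu et al. (2026) address this by extrapolating from a Global Evaluation Outcome (GEO). They form the *on-target set* of linear functions of the latent factors that predict the GEO with excess loss at most $\delta$. Their method, DRIFT, chooses the individualized treatment effect (ITE) with the best worst-case reward over this set.

Let $\delta_0$ be the excess loss of the best constant. Under their nonsingularity condition, the worst-case reward is positive for every $\delta<\delta_0$. They cap the radius at $0.95\,\delta_0$ to avoid a null solution.

Many clinical outcomes are not linear in the latent factors. Examples are the probability of a symptom, the probability of remission and the expected total score on a questionnaire. We ask whether any ITE can retain the DRIFT guarantee when such outcomes join the on-target set, and at what cost.

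### 1.2 Related Literature

The description of a maximin effect as a minimum-norm point is due to Meinshausen and Bühlmann (2015), and was extended to function classes by Wang et al. (2023). Shi et al. (2018) study maximin treatment rules across groups. The anchored uncertainty set is from Lu et al. (2026), whose results concern linear representations.

Improving a surrogate need not improve a related outcome (Chen et al., 2007). The closest work on nonlinear uncertainty sets is in reinforcement learning. Laidlaw et al. (2025) bound a policy's gain for all rewards having a given correlation with a proxy, and note that a positive gain cannot be ensured in general. Liu et al. (2026) develop algorithms for the corresponding max–min problem. We know of no earlier result that compares the attainable guarantees for linear and nonlinear latent outcomes.

Several of our tools are classical.

- The map from an outcome to its ITE is a difference of conditional expectations. Such operators appear in panel versions (Fève and Florens, 2014) of nonparametric instrumental regression (Newey and Powell, 2003).
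- Identification by chaining covariate values appears in D'Haultfœuille and Février (2015).
- Our rank condition is the controllability test of Hautus (1969).
- The constant $\Theta$ is modeled on the energy barrier of Holley and Stroock (1988). Our positive result uses the method of paths (Diaconis and Stroock, 1991).
- The probit example uses the familiar confounding of slope and residual scale (Allison, 1999).

### 1.3 Our Contribution

Let $V_{\rm lin}(\delta)$ be the maximin reward of DRIFT, let $V(\delta)$ be its counterpart for all square-integrable outcomes, and put $\eta=\delta_0-\delta$. In the Gaussian model of Section 2, $V_{\rm lin}\asymp\eta^2$.

**A Sharp Threshold:** For a continuous GEO and common noise covariance, $V\asymp\eta^2$ when $\Theta<\sqrt2$. When $\Theta>\sqrt2$, this fails for almost every allocation, moderator mean and anchor. For finite $\Theta>\sqrt2$ and small noise, the exponent $2$ is replaced by one arbitrarily close to $\Theta^2$.

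**A Criterion for Collapse:** The linear theory needs the difference $\Lambda_1-\Lambda_0$ of the two response matrices to have full row rank. To keep $V>0$ below $\delta_0$ for all values of the remaining parameters, it is necessary and sufficient that $\Lambda_1-\lambda\Lambda_0$ have full row rank for every complex $\lambda$. With only $K$ moderators, a single probit symptom can force $V=0$ on an open set of models.

**A Limit of Binary Anchors:** For a logistic GEO whose logit has different variances in the two arms, $V\le\exp\{-c\log^2(1/\eta)\}$ for small $\eta$.

The upper bounds on $V$ apply to every ITE function. They therefore constrain every estimator, whatever the numbers of subjects and items.

### 1.4 Outline of the Paper

Section 2 defines the model and $\Theta$. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses what remains open. All proofs are in the Supplementary Material, which follows the references.

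## 2 Conceptual Framework

### 2.1 Problem formulation

Let $X\in\mathbb R^q$ be the moderators and $A\in\{0,1\}$ the treatment, with $p_a=\mathbb P(A=a)\in(0,1)$. The potential latent factors are
$$Z^{(a)}=\Lambda_aX+\epsilon^{(a)}\in\mathbb R^K,\qquad Z=Z^{(A)}.$$
The following assumptions hold throughout.

**Assumption 1.** $A$, $X$ and $(\epsilon^{(0)},\epsilon^{(1)})$ are independent. Also $X\sim\mathcal N(\mu,I_q)$ and $\epsilon^{(a)}\sim\mathcal N(0,\Omega_a)$ with $\Omega_a\succ0$.

**Assumption 2.** The matrices $\Lambda_0$, $\Lambda_1$ and $\Lambda_1-\Lambda_0$ have rank $K$.

**Assumption 3.** For some $g(z)=\gamma^\top z-\zeta$ with $\gamma\ne0$, the GEO $O$ is of one of two types.

- *Continuous:* $\mathbb EO^2<\infty$, $\mathbb E[O\mid Z]=g(Z)$ and $\ell_O(o,t)=(o-t)^2$.
- *Binary:* $\mathbb E[O\mid Z]=\operatorname{expit}g(Z)$ and $\ell_O(o,t)=\log(1+e^t)-ot$.

This is the form of model used in the simulations of Lu et al. (2026), and Assumption 2 implies their nonsingularity condition (their Assumption 5). Arm-specific intercepts are covered. Since $\Lambda_1-\Lambda_0$ is onto, they can be removed by translating $X$ and $Z$.

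Write $\Sigma_a=\Lambda_a\Lambda_a^\top+\Omega_a$. The Euclidean norm is $|\cdot|$, and $^+$ denotes the pseudoinverse. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Z)$ or $L^2(X)$. Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, may depend on the model and on fixed exponents, but not on $\eta$.

### 2.2 On-target set of nonlinear outcomes

For $\phi\in L^2(Z)$, define the ITE and the excess loss by
$$\tau_\phi(x)=\mathbb E[\phi(Z^{(1)})-\phi(Z^{(0)})\mid X=x],\qquad d_O(\phi)=\mathbb E\ell_O(O,\phi(Z))-\mathbb E\ell_O(O,g(Z)).$$
Let $\delta_0=\min_{c\in\mathbb R}d_O(c)$. For $0\le\delta<\delta_0$, put $\eta=\delta_0-\delta$ and
$$\Phi(\delta)=\{\phi\in L^2(Z):d_O(\phi)\le\delta\}.$$
The on-target set of DRIFT consists of the affine members of $\Phi(\delta)$.

For a continuous GEO, an outcome has an increasing affine rescaling in $\Phi(\delta)$ exactly when its correlation with $g(Z)$ is at least $\sqrt{\eta/\delta_0}$. Letting $\eta\downarrow0$ thus extends the guarantee toward all outcomes that are positively correlated with the anchor.

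### 2.3 Maximin framework

The DRIFT reward of a candidate ITE $h$ is $\mathcal R_\phi(h)=\|\tau_\phi\|^2-\|\tau_\phi-h\|^2$. Set
$$V(\delta)=\sup_{h\in L^2(X)}\ \inf_{\phi\in\Phi(\delta)}\mathcal R_\phi(h),$$
and define $V_{\rm lin}(\delta)$ by restricting to affine $\phi$. Clearly $V\le V_{\rm lin}$. Write $\kappa(f)=\operatorname{Cov}(O,f(Z))$.

**Lemma 1 (Identification).**

(a) $V(\delta)=\inf_{\phi\in\Phi(\delta)}\|\tau_\phi\|^2$. The supremum is attained at the minimum-norm point of the closure of $\{\tau_\phi:\phi\in\Phi(\delta)\}$.

(b) If $f\in L^2(Z)$ and $0<\eta\le\kappa(f)^2/\|f\|^2$, then $V(\delta)\le4\eta^2\|\tau_f\|^2/\kappa(f)^2$.

(c) $V_{\rm lin}(\delta)>0$ for all $\delta<\delta_0$, and $V_{\rm lin}(\delta)\asymp\eta^2$ as $\eta\downarrow0$.

We say that the problem *collapses* if $V(\delta)=0$ for some $\delta<\delta_0$. At that radius, every nonzero ITE has negative reward on some on-target outcome. This includes the ITE returned by linear DRIFT.

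### 2.4 Geometric interpretation

Treating a patient with moderators $x$ moves the mean latent state from $\Lambda_0x$ to $\Lambda_1x$. Withholding treatment moves it back. Regard $x$ as an *edge* from $\Lambda_0x$ to $\Lambda_1x$ with *cost* $|x|$, so that costly edges correspond to rare patients.

A *walk* is a finite sequence of consecutive edges, each traversed forward or backward. Its cost is the largest cost of its edges, and the empty walk has cost zero. Define
$$b(w)=\inf\{\text{cost of a walk from }w\text{ to }0\},\qquad \Theta=\sup_{|x|\le1}\ \max_{a\in\{0,1\}}b(\Lambda_ax),$$
with $\inf\emptyset=\infty$.

The *bottleneck constant* $\Theta$ measures how much more extreme than a given patient the other patients must be in order to link that patient's state to the center. It depends only on $(\Lambda_0,\Lambda_1)$. Like DRIFT, it is unchanged by invertible linear reparameterizations of the factors. Its finiteness is decided by the condition
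$$\operatorname{rank}(\Lambda_1-\lambda\Lambda_0)=K\quad\text{for every }\lambda\in\mathbb C.\tag{H}$$

**Proposition 1 (Size of the Bottleneck).**

(a) $\Theta<\infty$ if and only if (H) holds. Condition (H) fails when $q=K$. When $q\ge K+1$, it holds on an open set of pairs $(\Lambda_0,\Lambda_1)$ of full measure.

(b) Under (H), $\Theta\le(1+\|\Lambda_0^+(\Lambda_1-\Lambda_0)\|_{\rm op})^K$. In particular, $\Theta<\sqrt2$ if this operator norm is at most $1/(3K)$.

(c) If $x\mapsto(\Lambda_0x,\Lambda_1x)$ is onto $\mathbb R^{2K}$, then $\Theta\le1$. This holds for almost every pair when $q\ge2K$.

(d) If $K<q<2K$, then $\Theta$ takes every value in $[1,\infty)$, and $\sqrt2<\Theta<\infty$ on a nonempty open set of pairs.

## 3 Theoretical Properties

Below, "almost every" refers to Lebesgue measure on $(p_1,\mu,\gamma)$, with the other parameters fixed.

### 3.1 Non-degeneracy

**Theorem 1 (Collapse).**

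(a) If (H) holds, then $V(\delta)>0$ for every $\delta<\delta_0$, for either type of GEO.

(b) Suppose (H) fails, $\Omega_a=\Lambda_a\Lambda_a^\top$ for $a=0,1$, and the GEO is continuous. Then the problem collapses for almost every $(p_1,\mu,\gamma)$.

(c) Let $q=K$ and $0<\varepsilon<1$. For either type of GEO, $V(\varepsilon\delta_0)=0$ on a nonempty open set of all the model parameters.

Thus with $K$ moderators, no cap at a fixed fraction of $\delta_0$ prevents collapse. One more moderator generically prevents it at every radius below $\delta_0$. This has a consequence for treatment rules.

**Proposition 2.** Suppose (H) holds, and let $0<\rho\le1$. There is a randomized treatment rule that, compared with the trial's allocation, strictly increases the mean of every $\phi\in L^2(Z)$ with $\operatorname{Corr}(\phi(Z),O)\ge\rho$.

### 3.2 The Price of Nonlinear Outcomes

**Theorem 2 (Sharp Threshold).** Suppose the GEO is continuous and $\Omega_0=\Omega_1=\Omega$. The following hold as $\eta\downarrow0$.

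(a) If $\theta>\Theta$ and $\theta\ge\sqrt2$, then $V(\delta)\gtrsim\eta^{\theta^2}$. In particular, if $\Theta<\sqrt2$, then
$$\sup_{0\le\delta<\delta_0}V_{\rm lin}(\delta)/V(\delta)<\infty.$$

(b) If $\sqrt2<\Theta<\infty$, there is $c>0$ such that $V(\delta)\lesssim\eta^{2+c}$ for almost every $(p_1,\mu,\gamma)$.

(c) If $\sqrt2<\theta<\Theta<\infty$, there is $\sigma=\sigma(\Lambda_0,\Lambda_1,\theta)>0$ with the following property. For each $\Omega\preceq\sigma I$, we have $V(\delta)\lesssim\eta^{\theta^2}$ for almost every $(p_1,\mu,\gamma)$.

(d) If $\Theta=\infty$, then $V(\delta)=o(\eta^2)$ for almost every $(p_1,\mu,\gamma)$.

The threshold $\sqrt2$ holds at every noise level. Parts (a) and (c) show that the exponent in (a) cannot be improved uniformly over the noise.

The value $\sqrt2$ has a simple explanation. Consider an outcome concentrated on patients at distance $R$ from the center. Its covariance with the anchor is about $e^{-R^2/2}$. It can be arranged to respond to treatment only in patients at distance about $\Theta R$. Its ITE then has norm about $e^{-\Theta^2R^2/4}$, which is smaller than the covariance exactly when $\Theta^2>2$.

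Combining Theorem 2 with Proposition 1 gives the following summary. "Unbounded" is meant for almost every $(p_1,\mu,\gamma)$.

| Moderators | The ratio $V_{\rm lin}/V$ on $[0,\delta_0)$ |
|---|---|
| $q=K$ | Unbounded for every pair $(\Lambda_0,\Lambda_1)$ |
| $K<q<2K$ | Bounded for almost every pair with small effects, and unbounded on an open set of pairs |
| $q\ge2K$ | Bounded for almost every pair |

### 3.3 Binary Anchors

**Theorem 3.** Suppose the GEO is binary and $\gamma^\top\Sigma_0\gamma\ne\gamma^\top\Sigma_1\gamma$. Then there is $c>0$ such that, for all small $\eta$,
$$V(\delta)\le\exp\{-c\log^2(1/\eta)\}.$$

The linear theory gives the order $\eta^2$ for both types of anchor. Theorems 2 and 3 show that they behave very differently once nonlinear outcomes are admitted.

## 4 Examples

### 4.1 A Symptom That Does Not Respond

Take $K=q=1$, $\mu=0$, $p_1=1/2$ and a continuous GEO with $g(z)=z$. Let $(\Lambda_0,\Omega_0)=(1,1)$ and $(\Lambda_1,\Omega_1)=(2,7)$. The ITE on the anchor is $x$.

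Let $G$ be the standard normal distribution function. A symptom with probability $G(Z)$ has conditional probability $G(x/\sqrt2)$ in both arms, so its ITE is zero. For $f=G-1/2$,
$$\kappa(f)^2=\frac{225}{96\pi},\qquad\|f\|^2\le\frac14,\qquad\delta_0=\frac{13}2.$$
Lemma 1(b) gives $V(0.55\,\delta_0)=0$, well inside the cap used by DRIFT.

### 4.2 Crossing the Threshold

Take $K=2$, $q=3$, a continuous GEO and common noise. For $0<s\le1$, let
$$\Lambda_0=\begin{pmatrix}s&0&0\\0&1&0\end{pmatrix},\qquad\Lambda_1=\begin{pmatrix}0&1&0\\0&0&s\end{pmatrix}.$$
The proof of Proposition 1(d) gives $\Theta=1/s$. The linear reward has order $\eta^2$ for every $s$. The nonlinear reward has that order for $s>1/\sqrt2$. For $s<1/\sqrt2$ and almost every $(p_1,\mu,\gamma)$, it is polynomially smaller, with exponent approaching $1/s^2$ as the noise shrinks.

## 5 Discussion

In this model, anchored extrapolation can reach far beyond linear outcomes. Whether it does depends on the two response matrices jointly, and cannot be read from their difference. The number of moderators and the type of anchor both matter in ways that the linear theory does not show.

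We have not decided whether the loss is bounded at $\Theta=\sqrt2$. Nor have we found the exact exponent at a fixed noise level when $\Theta>\sqrt2$. Theorem 2 uses Gaussian tails and a common noise covariance. Finally, the positive results concern the population problem, and estimating the nonlinear maximin ITE from item responses remains open.

## Supplementary Material

### S.1 Proof of Lemma 1

(a) The set $\{\tau_\phi:\phi\in\Phi(\delta)\}$ is convex. The minimum-norm point $\tau^*$ of its closure satisfies $\langle\tau^*,\tau_\phi\rangle\ge\|\tau^*\|^2$, so $\mathcal R_\phi(\tau^*)\ge\|\tau^*\|^2$. Conversely, $\mathcal R_\phi(h)\le\|\tau_\phi\|^2$ for every $h$. The same argument applies to $V_{\rm lin}$.

(b) Let $c_0$ be the best constant. For a continuous GEO,
$$d_O(c_0+f)=\delta_0-2\kappa(f)+\|f\|^2.\tag{1}$$
For a binary GEO, the second derivative of the loss lies in $[0,1/4]$, so
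$$\delta_0-\kappa(f)\le d_O(c_0+f)\le\delta_0-\kappa(f)+\|f\|^2/8.\tag{2}$$
Hence $c_0+tf\in\Phi(\delta)$, with $t=\eta/\kappa(f)$ in the first case and $t=2\eta/\kappa(f)$ in the second. Now apply (a).

(c) The argument for (b) with $f=g$ gives $V_{\rm lin}\lesssim\eta^2$. By (1) and (2), every $\phi\in\Phi(\delta)$ has $\kappa(\phi)\ge\eta/2$. If $\phi$ is affine with slope $\beta$, then
$$\kappa(\phi)\lesssim|\beta|\lesssim|(\Lambda_1-\Lambda_0)^\top\beta|\le\|\tau_\phi\|.\qquad\blacksquare$$

### S.2 Walks and the Proof of Proposition 1

**Controllability.** Put $Q=\Lambda_1\Lambda_0^+$ and $B=\Lambda_1-Q\Lambda_0$. One forward step from $w$ reaches exactly the set $Qw+\operatorname{range}B$. So $K$ forward steps reach $Q^Kw+\mathcal W$, where $\mathcal W=\sum_{j<K}Q^j\operatorname{range}B$.

By the Cayley–Hamilton theorem, $\mathcal W$ is $Q$-invariant. It is therefore a proper subspace exactly when some nonzero complex $\alpha$ satisfies $\alpha^\top Q=\lambda\alpha^\top$ and $\alpha^\top B=0$ for some $\lambda$. These two equations are equivalent to
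$$\alpha^\top\Lambda_1=\lambda\alpha^\top\Lambda_0.\tag{3}$$
Thus (H) holds exactly when $\mathcal W=\mathbb R^K$. In that case any two points are joined by $K$ forward steps, with edges that can be chosen linearly in the two points.

**Trajectories.** Give the first vertex of a walk *level* $0$. The level rises by one at each forward step and falls by one at each backward step. An edge between levels $l$ and $l+1$ has level $l$.

A *trajectory* is a finitely supported sequence $(\xi_l)_{l\in\mathbb Z}$ in $\mathbb R^q$ with $\Lambda_1\xi_l=\Lambda_0\xi_{l+1}$ for all $l$. To *add* it to a walk, add $\xi_l$ to each edge of level $l$ and $\Lambda_0\xi_l$ to each vertex of level $l$. The result is again a walk.

Under (H), join $0$ to $\Lambda_0x$ and $\Lambda_1x$ to $0$, using $K$ forward steps for each. This gives a trajectory $T(x)$, linear in $x$, with $T(x)_0=x$ and $T(x)_l=0$ for $|l|>K$.

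**Lemma 2.** Suppose (H) holds.

(a) The function $b$ is finite, positively homogeneous and Lipschitz.

(b) For each $\theta>\Theta$ there is $n$ such that every $\Lambda_0x$ is joined to $0$ by a walk with at most $n$ edges and cost at most $\theta|x|$.

(c) If a walk from $w$ of cost at most $\theta$ reaches level $K+1$ or $-K-1$, then $b(w)\le\theta$.

(d) For each $n$ and $\varepsilon>0$ there is a centered Gaussian random trajectory $D$ whose covariances $C_l=\operatorname{Cov}(D_l)$ satisfy $0\prec C_l\preceq\varepsilon I$ for $|l|\le n$.

*Proof.* Take a walk from $w$ to $0$ that ends at level $l$, and add $\xi=T(\Lambda_0^+v)$. The new walk runs from $w+v$ to $\Lambda_0\xi_l$. If this endpoint is nonzero, follow $\xi_l,\dots,\xi_K$ to reach $0$. The cost has grown by at most $C|v|$ and the length by at most $2K+1$. Together with scaling, this proves (a). Together with compactness of the unit sphere, it proves (b).

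For (c), stop the walk at a vertex $w'$ of level $\pm(K+1)$. Scaling by $j/k\le1$ gives a walk from $jw/k$ to $jw'/k$. Adding $T(-\Lambda_0^+w/k)$ gives a walk from $(j-1)w/k$ to the same endpoint. Concatenating these walks and their reversals for $j=k,\dots,1$ joins $w$ to $0$ at cost at most $\theta+C|w|/k$. Let $k\to\infty$.

For (d), take $D_l=s\sum_{|j|\le n}T(U_j)_{l-j}$, with independent standard Gaussian vectors $U_j$ and small $s>0$. For $|l|\le n$, this sum contains the independent term $sU_l$. $\blacksquare$

We will also use the immediate bound
$$b(\Lambda_1x)\le\max\{|x|,b(\Lambda_0x)\}.\tag{4}$$

**Proof of Proposition 1.** (a) Under (H), Lemma 2(a) gives $\Theta<\infty$. If (H) fails, then (3) holds, and $\lambda\ne0$ by Assumption 2. Each step multiplies $\alpha^\top w$ by $\lambda^{\pm1}$. Hence $b(w)=\infty$ whenever $\alpha^\top w\ne0$.

If $q=K$, then $B=0$, so (H) fails. If $q>K$, the condition $\mathcal W=\mathbb R^K$ is the nonvanishing of a Gram determinant that is rational in $(\Lambda_0,\Lambda_1)$. It holds for $\Lambda_0=[I_K\ \ 0]$ and $\Lambda_1=[0\ \ I_K]$. Indeed, for this pair (3) becomes the polynomial identity $(t^{q-K}-\lambda)\sum_i\alpha_it^i=0$, which forces $\alpha=0$. So (H) holds on an open set of full measure.

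(b) The edges $(\Lambda_0^+\Lambda_1)^jx$, for $0\le j\le K$, form a forward walk from $\Lambda_0x$. Also $\|\Lambda_0^+\Lambda_1\|_{\rm op}\le1+\|\Lambda_0^+(\Lambda_1-\Lambda_0)\|_{\rm op}$. Apply Lemma 2(c) and (4). The last claim follows from $e^{1/3}<\sqrt2$.

(c) Choose $v$ with $\Lambda_0v=\Lambda_0x$ and $\Lambda_1v=0$. Go forward along $jx/k$ and backward along $(jx-v)/k$. This leads from $j\Lambda_0x/k$ to $(j-1)\Lambda_0x/k$. Thus $b(\Lambda_0x)\le|x|+|v|/k$ for every $k$, and (4) completes the proof.

(d) Suppose that $e=\Lambda_0^\top\alpha_0=\Lambda_1^\top\alpha_1$ is a unit vector, and that $|\Lambda_1^\top\alpha_0|\le s$ and $|\Lambda_0^\top\alpha_1|\le s$. Consider a walk from $\Lambda_0e$. While it stays at levels $0$ and $1$, each vertex $w$ of level $a$ satisfies $\alpha_a^\top w=1$. To reach $0$, the walk must therefore leave these levels. The edge $x$ by which it first does so satisfies $\alpha_1^\top\Lambda_0x=1$ or $\alpha_0^\top\Lambda_1x=1$. Hence $\Theta\ge1/s$.

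Now let $\Lambda_0=[I_K\ \ 0]E$ and $\Lambda_1=[0\ \ I_K]E$. Here $E$ is diagonal, with $K$th entry $1$ and all other diagonal entries equal to $s\in(0,1]$. This pair satisfies (H). The preceding paragraph applies with the coordinate vectors $\alpha_0=e_K$ and $\alpha_1=e_{2K-q}$, so $\Theta\ge1/s$.

For the reverse inequality, repeatedly shift $Ex$ by $q-K$ places toward the first coordinate, filling with zeros, and multiply by $E^{-1}$. This gives a forward walk from $\Lambda_0x$ to $0$ of cost at most $|x|/s$. By (4), $\Theta=1/s$.

At this pair, the map $(\alpha_0,\alpha_1)\mapsto\Lambda_0^\top\alpha_0-\Lambda_1^\top\alpha_1$ is onto, so its kernel varies continuously nearby. If $s<1/\sqrt2$, the first paragraph therefore gives $\Theta>\sqrt2$ on a neighborhood, which we may take small enough that (H) holds. $\blacksquare$

### S.3 Two Auxiliary Facts

For $f\in L^2(Z)$, put $y(f)=\operatorname{Cov}(X,f(Z^{(0)}))$. Let $M=\sum_ap_a\Sigma_a(\Lambda_a^\top)^+$, which does not depend on $\mu$ or $\gamma$.

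**Lemma 3.** For a continuous GEO,
$$|\kappa(f)-\gamma^\top My(f)|\le C\|\tau_f\|\qquad\text{for all }f\in L^2(Z).$$
The matrix $M$ is injective on $\operatorname{range}\Lambda_0^\top$ for all but at most $K$ values of $p_1$.

*Proof.* Let $y_a=\operatorname{Cov}(X,f(Z^{(a)}))$. Gaussian regression of $X$ on $Z^{(a)}$ gives $y_a=\Lambda_a^\top\Sigma_a^{-1}\operatorname{Cov}(Z^{(a)},f(Z^{(a)}))$. Conditioning on $A$ then gives
$$\operatorname{Cov}(Z,f(Z))=\sum_ap_a\Sigma_a(\Lambda_a^\top)^+y_a+p_0p_1(\Lambda_1-\Lambda_0)\mu\,\mathbb E\tau_f(X).$$
Since $y_1-y_0=\operatorname{Cov}(X,\tau_f(X))$, the inequality follows. Finally, $\det(M\Lambda_0^\top)$ is a polynomial in $p_1$ of degree at most $K$, and it equals $\det\Sigma_0\neq0$ at $p_1=0$. $\blacksquare$

**Lemma 4.** If (H) fails, there is a bounded measurable $\psi$ with $\psi(\Lambda_1x)=\psi(\Lambda_0x)$ for all $x$ and with the following property. For each $s>0$ and $U\sim\mathcal N(0,I_q)$,
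$$\gamma^\top M\,\nabla_\mu\mathbb E\psi(\Lambda_0(\mu+sU))\ne0\quad\text{for almost every }(p_1,\mu,\gamma).$$

*Proof.* Take $\alpha$ and $\lambda\neq0$ from (3). Choose $\omega\ne0$ with $\omega\log|\lambda|\in2\pi\mathbb Z$. Set $\psi(w)=\cos(\omega\log|\alpha^\top w|)$, with value $0$ where $\alpha^\top w=0$.

This function has the required invariance and is not almost everywhere constant. Its Gaussian convolution is therefore real analytic and nonconstant. So the displayed gradient is nonzero for almost every $\mu$. It lies in $\operatorname{range}\Lambda_0^\top$, and Lemma 3 finishes the proof. $\blacksquare$

### S.4 Proofs of Theorem 1 and Proposition 2

**Theorem 1(a).** Let $\varrho$ be the density of $Z$, let $\varphi_a$ be the density of $\epsilon^{(a)}$, and put $W=e^{-|g|}\varrho$. Since $\Omega_a\prec\Sigma_a$, the ratio $\varphi_a(z-w)/W(z)$ tends to zero as $|z|\to\infty$, locally uniformly in $w$.

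*Claim.* Let $\nu$ be a signed Radon measure with $\int W\,d|\nu|<\infty$, and put $\psi_a=\varphi_a*\nu$. If $\psi_1(\Lambda_1x)=\psi_0(\Lambda_0x)$ for almost every $x$, then $\nu$ is a multiple of Lebesgue measure.

The functions $\psi_a$ are continuous, so the identity holds for all $x$. Each period $v$ of $\psi_a$ is a period of $\nu$. To see this, let $\nu'$ be the difference between $\nu$ and its translate by $v$. Then $\varphi_a*\nu'=0$, so the finite measure $\varphi_a\nu'$ has zero Laplace transform, and $\nu'=0$.

Because $\Lambda_1$ is onto, the identity now shows that whenever $\Lambda_0x$ is a period of $\nu$, so is $\Lambda_1x$. Under (H), forward walks from $0$ reach every point. Hence $\nu$ is translation invariant, which proves the claim.

Suppose now that $V(\delta)=0$. Take $\phi_n\in\Phi(\delta)$ with $\|\tau_{\phi_n}\|\to0$. The integrals $\int W|\phi_n|\,dz$ are bounded. For a continuous GEO, this follows from $\|\phi_n-g\|^2\le\delta$. For a binary GEO, it follows from
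$$\mathbb E[\ell_O(O,t)\mid Z=z]\ge\tfrac12e^{-|g(z)|}|t|.$$

By weak-* compactness, a subsequence of the measures $\phi_n\,dz$ converges to some $\nu$ with $\int W\,d|\nu|<\infty$. The convergence holds against every continuous function that is $o(W)$ at infinity, including the translates of $\varphi_a$. The claim thus applies, and $\nu=c\,dz$ for a real constant $c$.

Let $\mathcal E(z,t)\ge0$ be the conditional excess loss given $Z=z$, which is convex in $t$. For a continuous, compactly supported $\chi$ with $0\le\chi\le1$,
$$\delta\ge\mathbb E\big[\chi(Z)\{\mathcal E(Z,c)+\partial_t\mathcal E(Z,c)(\phi_n(Z)-c)\}\big]\longrightarrow\mathbb E[\chi(Z)\mathcal E(Z,c)].$$
Letting $\chi\uparrow1$ gives $\delta\ge d_O(c)\ge\delta_0$, a contradiction.

**Theorem 1(b).** Given $X=x$, the vector $Z^{(a)}$ has the law of $\Lambda_a(x+U)$ with $U\sim\mathcal N(0,I_q)$. The function $\psi$ of Lemma 4 therefore has $\tau_\psi=0$. Also $y(\psi)=\nabla_\mu\mathbb E\psi(\Lambda_0(\mu+\sqrt2U))$. By Lemmas 3 and 4, $\kappa(\psi)\ne0$ for almost every $(p_1,\mu,\gamma)$. Apply Lemma 1(b).

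**Theorem 1(c).** Suppose (3) holds with $\alpha$ real and $\lambda>1$, and that
$$s^2:=\frac{\alpha^\top\Omega_1\alpha-\lambda^2\alpha^\top\Omega_0\alpha}{\lambda^2-1}>0.$$
With $G$ the standard normal distribution function,
$$\mathbb E[G(\alpha^\top Z^{(a)}/s)\mid X]=G\left(\frac{\alpha^\top\Lambda_aX}{\sqrt{s^2+\alpha^\top\Omega_a\alpha}}\right).$$
This does not depend on $a$. Hence $\phi(z)=\sqrt{2\pi}\,s\{G(\alpha^\top z/s)-1/2\}$ has $\tau_\phi=0$.

Take $\Lambda_0=I$, $\Lambda_1=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^2)$, $\Omega_0=I$ and $\Omega_1=2I$. Take also $\mu=0$, $p_1=1/2$, $g(z)=z_1$ and $\alpha=e_1$. As $\lambda\downarrow1$, we have $s\to\infty$ and $|\phi(z)-z_1|\le|z_1|^3/(6s^2)$. For both losses, $d_O(\phi)\le\|\phi-g\|^2\to0$, while $\delta_0$ has a positive limit.

Fix $\lambda$ with $d_O(\phi)<\varepsilon\delta_0$. It is a simple eigenvalue of $\Lambda_1\Lambda_0^{-1}$, so $\lambda$, $\alpha$ and $s$ can be continued continuously to nearby parameters. The strict inequality persists on a neighborhood. $\blacksquare$

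**Proposition 2.** The operator $\mathcal D:f\mapsto\tau_f$ is bounded from $L^2(Z)$ to $L^2(X)$. By the claim above, its kernel consists of the constants. So $u=\mathbb E[O\mid Z]-\mathbb EO$ lies in the closure of the range of $\mathcal D^*$.

Choose a bounded $h$ with $\|\mathcal D^*h-u\|\le\rho\operatorname{sd}(O)/2$. Treat with probability $p_1+th(X)$, where $t>0$ is small enough that this lies in $[0,1]$. The gain in the mean of $\phi$ is
$$t\langle h,\tau_\phi\rangle=t\langle\mathcal D^*h,\phi-\mathbb E\phi(Z)\rangle\ge\tfrac12t\rho\operatorname{sd}(O)\operatorname{sd}(\phi(Z))>0.\qquad\blacksquare$$

### S.5 Proof of Theorem 2

Let $Pf(w)=\mathbb Ef(w+\epsilon)$ with $\epsilon\sim\mathcal N(0,\Omega)$. For $f\in L^2(Z)$, this is finite and continuous because $\Omega\prec\Sigma_a$. Since the noise covariance is common to both arms,
$$\tau_f(x)=Pf(\Lambda_1x)-Pf(\Lambda_0x),\qquad y(f)=\operatorname{Cov}(X,Pf(\Lambda_0X)).\tag{5}$$

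#### Part (a)

Choose $\theta_1\in(\Theta,\theta)$ and $\varepsilon\in(0,1)$ with $\theta_1^2/(4-2\varepsilon)<\theta^2/4$. Take $n$ from Lemma 2(b) for $\theta_1$, and then take $D$ from Lemma 2(d).

*Step 1: telescoping along a perturbed walk.* For $|l|\le n$, the density ratio of $\mathcal N(x,C_l)$ to $\mathcal N(\mu,I)$ has squared $L^2(X)$ norm equal to a constant times $\exp\{(x-\mu)^\top(2I-C_l)^{-1}(x-\mu)\}$. By the Cauchy–Schwarz inequality, every $h\in L^2(X)$ satisfies
$$\mathbb E|h(x+D_l)|\le C\|h\|\exp\{|x-\mu|^2/(4-2\varepsilon)\}.\tag{6}$$
In particular, $\Psi(x)=\mathbb E\,Pf(\Lambda_0(x+D_0))$ and $c_f=\mathbb E\,Pf(\Lambda_0D_n)$ are finite.

Take the walk from $\Lambda_0x$ to $0$ given by Lemma 2(b). Append forward zero edges until it ends at level $n$. It now has at most $3n$ edges, with levels in $[-n,n]$. Adding $D$ gives a walk from $\Lambda_0(x+D_0)$ to $\Lambda_0D_n$.

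By (5), the change in $Pf$ along this walk is a signed sum of the values of $\tau_f$ at its edges. Taking expectations and using (6),
$$|\Psi(x)-c_f|\le C\|\tau_f\|\exp\{(\theta_1|x|+|\mu|)^2/(4-2\varepsilon)\}.\tag{7}$$

*Step 2: a covariance inequality.* Represent $X$ as $X'+D_0$, where $X'\sim\mathcal N(\mu,I-C_0)$ is independent of $D_0$. Since $\mathbb E[X'-\mu\mid X]=(I-C_0)(X-\mu)$,
$$(I-C_0)y(f)=\mathbb E[(X'-\mu)\Psi(X')].$$
Split this expectation at $|X'-\mu|=R$.

On the inner region, symmetry allows us to replace $\Psi$ by $\Psi-c_f$. The density of $X'-\mu$ at $v$ is at most $Ce^{-|v|^2/2}$. By (7) and the choice of $\varepsilon$, the integrand is at most $\|\tau_f\|e^{(\theta^2-2)|v|^2/4}$ times a fixed integrable function of $v$. Since $\theta^2\ge2$, the inner part is at most $Ce^{(\theta^2-2)R^2/4}\|\tau_f\|$.

On the outer region, use the Cauchy–Schwarz inequality and $\mathbb E\Psi(X')^2\le\|f\|^2/p_0$. Because $I-C_0\prec I$, this part is at most $Ce^{-R^2/4}\|f\|$. Lemma 3 now gives, for all $R\ge0$ and $f\in L^2(Z)$,
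$$|\kappa(f)|\le C_1e^{(\theta^2-2)R^2/4}\|\tau_f\|+C_2e^{-R^2/4}\|f\|,\tag{8}$$
with scalar constants $C_1,C_2$ that do not depend on $R$ or $f$.

*Step 3: conclusion.* If $c_0+f\in\Phi(\delta)$, then (1) and (8) give
$$\eta+\|f\|^2\le2\kappa(f)\le2C_1e^{(\theta^2-2)R^2/4}\|\tau_f\|+C_2^2e^{-R^2/2}+\|f\|^2.$$
For small $\eta$, choose $R$ with $C_2^2e^{-R^2/2}=\eta/2$. Then $\|\tau_f\|\ge c\eta^{\theta^2/2}$, and Lemma 1(a) yields $V\gtrsim\eta^{\theta^2}$.

If $\Theta<\sqrt2$, take $\theta=\sqrt2$. Lemma 1(c) bounds $V_{\rm lin}/V$ near $\delta_0$. Monotonicity of both functions bounds it on the rest of $[0,\delta_0)$.

#### Parts (b) and (c)

Fix $\theta_1\in(\sqrt2,\Theta)$ and put $r=\theta_1/\Theta$. Choose $0<\varepsilon\le r^2/10$ so that
$$\vartheta:=\theta_1^2/(1+2\varepsilon)>2.$$
Take $D$ from Lemma 2(d) with $n=K+1$, independent of $X$. We write $t=e^{-R^2/2}$ and let $R$ be large.

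*Step 1: an outcome with almost no treatment effect.* By (4) and Lemma 2(a), there is an open ball $\mathcal U$, with closure in $\{|x|<1\}$, on which $b(\Lambda_0x)>\theta_1$. Let $S_l$ be the set of endpoints at level $l$ of walks that start in $\Lambda_0\mathcal U$ and have cost less than $\theta_1$. These sets are bounded. They are open because each $\Lambda_a$ is an open map.

By Lemma 2(c), $S_l$ is empty for $|l|>K$. Also $b>\theta_1$ on $S_l$, since otherwise the starting point of the walk would have $b\le\theta_1$. Using $b(\Lambda_ax)\le\Theta|x|$ and the definition of $S_l$, we obtain
$$\Lambda_ax\in S_l\ \Longrightarrow\ |x|>r,\tag{9}$$
$$\Lambda_0x\in S_l\iff\Lambda_1x\in S_{l+1}\qquad\text{whenever }|x|<\theta_1.\tag{10}$$

Define
$$\psi_R(w)=\sum_{|l|\le K}\mathbb P(w+\Lambda_0D_l\in RS_l),$$
so that $0\le\psi_R\le2K+1$. In the next three displays, sums run over $-K-1\le l\le K$. The relation $\Lambda_0D_{l+1}=\Lambda_1D_l$ gives
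$$\psi_R(\Lambda_ax)=\sum_l\mathbb P\big(\Lambda_a(x+D_l)\in RS_{l+a}\big),\qquad a=0,1.$$
By (10) and (9), respectively,
$$|\psi_R(\Lambda_1x)-\psi_R(\Lambda_0x)|\le\sum_l\mathbb P(|x+D_l|\ge\theta_1R),$$
$$\psi_R(\Lambda_ax)\le\sum_l\mathbb P(|x+D_l|\ge rR).\tag{11}$$
The covariance of $X+D_l$ is at most $(1+\varepsilon)I$. Gaussian tail bounds therefore give
$$\|\psi_R(\Lambda_1\cdot)-\psi_R(\Lambda_0\cdot)\|^2\le Ct^{\vartheta},\qquad\mathbb E\psi_R(\Lambda_aX)\le Ct^{r^2/(1+2\varepsilon)}.\tag{12}$$

*Step 2: its covariance with the anchor does not cancel.* Let $m_R(\mu)=\mathbb E\psi_R(\Lambda_0X)$, so that $\nabla m_R(\mu)=\operatorname{Cov}(X,\psi_R(\Lambda_0X))$. Restrict $\mu$ to a fixed ball $\mathcal B$. The estimates in this step are uniform on its closure. Since the closure of $\mathcal U$ lies in the open unit ball, for large $R$,
$$m_R(\mu)\ge\mathbb P(X+D_0\in R\,\mathcal U)\ge t.\tag{13}$$

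Let $\widetilde{\mathbb E}$ denote expectation under the law of $X$ reweighted by $\psi_R(\Lambda_0X)/m_R(\mu)$. For $F_R=\log m_R$, differentiation gives
$$\nabla F_R=\widetilde{\mathbb E}(X-\mu),\qquad\Delta F_R+q=\widetilde{\mathbb E}|X-\mu|^2-|\nabla F_R|^2\ge0.$$
By (13) and the boundedness of $\psi_R$, the region $|X-\mu|>2R$ contributes $o(1)$ to the first expectation. Thus $|\nabla F_R|\le3R$, and the divergence theorem gives
$$\int_{\mathcal B}(\Delta F_R+q)\,d\mu\le CR.$$

On the other hand, (11) and $\varepsilon\le r^2/10$ give $\psi_R(\Lambda_0x)\le Ct^2$ for $|x|\le rR/2$. By (13), the reweighted law gives that region probability at most $Ct$. Hence $\widetilde{\mathbb E}|X-\mu|^2\ge cR^2$. It follows that
$$\operatorname{vol}\{\mu\in\mathcal B:|\nabla F_R(\mu)|\le1\}\le C/R.$$

From now on let $R=R_k=k^2$ and $t=t_k$. By the Borel–Cantelli lemma and (13), almost every $\mu$ satisfies $|\nabla m_R(\mu)|\ge t$ for all large $k$. This gradient lies in $\operatorname{range}\Lambda_0^\top$. By Lemma 3, $|M\nabla m_R(\mu)|\ge ct$ except for finitely many values of $p_1$.

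For a nonzero vector $v$, the set of $\gamma$ in a fixed ball with $|\gamma^\top v|\le|v|/R$ has volume at most $C/R$. A second use of the Borel–Cantelli lemma shows that, for almost every $(p_1,\mu,\gamma)$,
$$|\gamma^\top M\nabla m_R(\mu)|\ge ct/R\quad\text{for all large }k.\tag{14}$$

*Step 3: removing the latent noise.* With $\Gamma_l=\Lambda_0\operatorname{Cov}(D_l)\Lambda_0^\top\succ0$, we have $\psi_R=\sum_{|l|\le K}1_{RS_l}*\mathcal N(0,\Gamma_l)$. We construct $f_R$ satisfying
$$\|Pf_R-\psi_R\|_\infty\le t^\vartheta,\qquad\|f_R\|^2\le Ct^\beta,\tag{15}$$
for a constant $\beta<1$ that does not depend on $(p_1,\mu,\gamma)$.

*Small noise.* If $\Omega\prec\Gamma_l$ for all $|l|\le K$, take
$$f_R=\sum_{|l|\le K}1_{RS_l}*\mathcal N(0,\Gamma_l-\Omega).$$
Then $Pf_R=\psi_R$ and $0\le f_R\le2K+1$. Hence $\|f_R\|^2\le(2K+1)\sum_ap_a\mathbb E\psi_R(\Lambda_aX)$. By (12), we may take $\beta=r^2/(1+2\varepsilon)$.

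*Arbitrary noise.* The sets $S_l$ are bounded, so the Fourier transform satisfies $|\widehat\psi_R(\omega)|\le CR^Ke^{-c|\omega|^2}$. Define the real function $f_R$ by
$$\widehat f_R(\omega)=\widehat\psi_R(\omega)\,e^{\omega^\top\Omega\omega/2}\,1\{|\omega|\le LR\}.$$
For a sufficiently large constant $L$, Fourier inversion gives the first bound in (15). It also gives $\|f_R\|_\infty\le e^{CR^2}$, which is the second bound with some $\beta<0$.

*Step 4: conclusion.* By (5), (12) and (15),
$$\|\tau_{f_R}\|^2\le Ct^\vartheta,\qquad y(f_R)=\nabla m_R(\mu)+O(t^\vartheta).$$
Since $\vartheta>2$, Lemma 3 and (14) give $|\kappa(f_R)|\ge ct/R$.

Put $\eta_k=c't_k^{2-\beta}/R_k^2$, with $c'$ small enough that $\eta_k\le\kappa(f_{R_k})^2/\|f_{R_k}\|^2$ for large $k$. For $\eta_{k+1}<\eta\le\eta_k$, Lemma 1(b) gives $V(\delta)\le C\eta^2R_k^2t_k^{\vartheta-2}$. Because $R_{k+1}/R_k\to1$, we have $\log\eta/\log t_k\to2-\beta$. Therefore
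$$V(\delta)\le\eta^{\,2+(\vartheta-2)/(2-\beta)-o(1)}.$$
This proves (b).

In the small-noise construction, $\vartheta\to\Theta^2$ and $\beta\to1$ as $\theta_1\uparrow\Theta$ and $\varepsilon\downarrow0$. The exponent then tends to $\Theta^2$. Choose $\theta_1$ and $\varepsilon$ so that it exceeds $\theta^2$, and take $0<\sigma<\min_{|l|\le K}\lambda_{\min}(\Gamma_l)$. This proves (c).

#### Part (d)

By Proposition 1(a), (H) fails. Take $\psi$ from Lemma 4. Polynomials are dense in $L^2$ of the average of the laws of $\Lambda_0X$ and $\Lambda_1X$, and $P$ maps the polynomials onto themselves. So there are polynomials $f_n$ with $Pf_n\to\psi$ in that space.

By (5), $\|\tau_{f_n}\|\to0$ and $y(f_n)\to\nabla_\mu\mathbb E\psi(\Lambda_0X)$. By Lemmas 3 and 4, $\kappa(f_n)$ has a nonzero limit for almost every $(p_1,\mu,\gamma)$. For each large $n$, Lemma 1(b) gives
$$\limsup_{\eta\downarrow0}V(\delta)/\eta^2\le4\|\tau_{f_n}\|^2/\kappa(f_n)^2.$$
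The right side tends to zero as $n\to\infty$. $\blacksquare$

### S.6 Proof of Theorem 3

The density $\varrho_g$ of $g(Z)$ is a mixture of two normal densities with variances $v_a=\gamma^\top\Sigma_a\gamma$. It extends to an entire function. At the point $iy$, the moduli of its two components are positive constants times $e^{y^2/(2v_a)}$. Since $v_0\ne v_1$, we have $\varrho_g(iy)\ne0$ for large $y$.

Let $y_0$ be the least positive odd multiple of $\pi$ with $\varrho_g(iy_0)\ne0$. Consider
$$F(\omega)=\int_{\mathbb R}(\operatorname{expit}t-\mathbb EO)\,e^{i\omega t}\varrho_g(t)\,dt.$$
The poles of $\operatorname{expit}$ are the odd multiples of $i\pi$, and they are simple with residue $1$. Those between the real axis and $iy_0$ are canceled by zeros of $\varrho_g$. Gaussian decay in horizontal strips lets us move the contour to $\operatorname{Im}t=y_0+\pi$. This gives
$$F(\omega)=2\pi i\,\varrho_g(iy_0)e^{-y_0\omega}+O(e^{-(y_0+\pi)\omega})\qquad(\omega\to\infty).$$

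Let $f(z)=\cos(\omega g(z)-\arg F(\omega))$. Then $\kappa(f)=|F(\omega)|$ and $\|f\|\le1$. Averaging over the Gaussian noise gives $\|\tau_f\|\le2e^{-s\omega^2/2}$, where $s=\min_a\gamma^\top\Omega_a\gamma>0$.

Choose $\omega=\log(1/\eta)/(3y_0)$. Then $\kappa(f)^2\asymp\eta^{2/3}$, so Lemma 1(b) applies for small $\eta$ and gives
$$V(\delta)\le C\eta^{4/3}\exp\left\{-\frac{s}{9y_0^2}\log^2(1/\eta)\right\}.\qquad\blacksquare$$
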